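# Continuous selections and monodromy in the Order-Value Optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-value optimization (OVO) minimizes the $p$-th smallest of $m$ functions of $n$ variables. Its behavior when varying constants are added to the functions is studied for $p<m$. If the functions are smooth and strictly convex, with distinct minimizers, no critical point can be chosen to depend continuously on the constants. If they are affine, with gradients in general position, and the problem is bounded below, the local minimizers of generic instances move continuously as an unordered set. Closed paths of constants permute them, and the orbits of this action are determined. When, in addition, $n\ge2$ and the gradient directions are sufficiently dense in the sphere, the permutations obtained form the full alternating group.

**Keywords:** Order-value optimization, parametric optimization, continuous selections, spurious KKT points, monodromy, simple polytopes.

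## 1 Introduction

Let $f_1,\dots,f_m$ be continuous functions on a closed set $\Omega\subset\mathbb R^n$. Fix $p\in\{1,\dots,m-1\}$ and put $k=m-p$. For $b\in\mathbb R^m$, let $f(x,b)$ be the $p$-th smallest of the numbers $f_i(x)+b_i$. We consider the family of OVO problems

$$\text{Minimize } f(x,b)\quad\text{s.t. } x\in\Omega. \tag{1}$$

The indices for which $f_i(x)+b_i$ is less than, equal to, or greater than $f(x,b)$ form the sets $L(x,b)$, $E(x,b)$ and $G(x,b)$.

Andreani, Dunder and Martínez [1] reformulated (1) as the minimization of $z$ subject to

$$r^Tw=0,\quad (e-r)^Tu=0,\quad e^Tr=p,\quad u_i-w_i=z-f_i(x)-b_i\ \ \forall i,$$
$$u\ge0,\quad w\ge0,\quad 0\le r\le e,\quad x\in\Omega, \tag{2}$$

where $e$ is the vector of ones. For smooth functions and $\Omega=\mathbb R^n$, we call $x$ *critical* if

$$0\in\operatorname{conv}\{\nabla f_i(x)\mid i\in E(x,b)\}.$$

Equivalently, for some feasible $r,u,w$ with $z=f(x,b)$, the point satisfies the KKT system with nonnegative multipliers that closes Section 5 of [1]. Local minimizers of (1) are critical. Other critical points are spurious: they give KKT points of (2) although $f$ can be decreased nearby.

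We ask what happens to these points when $b$ moves. Can one of them be followed continuously over all data? If a local minimizer is followed along a closed path of data, where does it end?

Global minimizers are known to jump, as in least median of squares regression [7]. For local minimizers, the closest work we know concerns their number. In the generic bounded affine case this is $N=\binom{n+k}{n}$. The count comes from the theory of levels in arrangements and of $h$-vectors [4, 6, 11, 13], and has an analogue in regression [10]. Continuous motion of the data has been used to prove relations among such counts [2]. These results do not identify the minimizers of one instance with those of another, and we know of no earlier study of the resulting permutations.

We prove three main results.

- Suppose that the minimax subproblems have bounded level sets and unique solutions. We characterize when every continuous rule for discarding at most $k$ functions must discard a fixed set. In particular, critical points have no continuous selection for smooth strictly convex functions with distinct minimizers.
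- In the bounded affine case with gradients in general position, the $N$ local minimizers move continuously as a set, passing through spurious critical points. We determine which of them can be carried into one another by closed paths.
- If, moreover, $n\ge2$ and the gradient directions are $\varepsilon(n)$-dense in the sphere, closed paths produce exactly the even permutations. So every local minimizer can be carried to a global one.

Section 2 treats discarding rules, and Section 3 applies them to critical points. The motion of local minimizers is described in Section 4 and their permutations in Section 5. Section 6 contains final remarks.

We write $I=\{1,\dots,m\}$, $D+i=D\cup\{i\}$ and $D-i=D\setminus\{i\}$. The cardinality of $D$ is $\#D$, and $e_i$ is the $i$-th coordinate vector.

## 2 Continuous discarding rules

Discarding a few constraints and optimizing over the others is a standard device in scenario optimization [3]. In this section we find out when it can be done both adaptively and continuously. Convexity is not needed.

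**Assumption A.** For all $b$ and all $D\subset I$ with $\#D\le k$, the function $\max_{i\notin D}(f_i+b_i)$ has bounded level sets on $\Omega$ and a unique minimizer $x_D(b)$.

Denote the minimum value by $\phi_D(b)$. The maps $x_D$ and $\phi_D$ are continuous and do not depend on $b_i$ for $i\in D$. The value $\phi_D(b)$ is nondecreasing in $b$ and nonincreasing in $D$. Since each $f_i$ is bounded below on the level sets,

$$\lim_{t\to\infty}\phi_D(b+te_i)=\infty\quad\forall\, i\notin D. \tag{3}$$

A *continuous rule* is a continuous map $(\xi,\zeta):\mathbb R^m\to\Omega\times\mathbb R$ such that, for each $b$,

$$(\xi(b),\zeta(b))=(x_D(b),\phi_D(b))\quad\text{for some } D \text{ with } \#D\le k.$$

The rule is *fixed* if the same $D$ serves for all $b$.

Given a continuous rule, define

$$V(b)=\{i\mid f_i(\xi(b))+b_i>\zeta(b)\}.$$

If $D$ serves at $b$, then $V(b)\subset D$, so $\phi_{V(b)}(b)\ge\zeta(b)$. The point $\xi(b)$ attains this bound. Hence $V(b)$ also serves at $b$. Let $\mathcal M$ be the family of inclusion-maximal sets among the $V(b)$.

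The next lemma shows that a continuous rule solves a global minimization problem. It resembles the max–min representation of piecewise linear functions [12].

**Lemma 2.1.** *Under Assumption A, every continuous rule satisfies*

$$\zeta(b)=\min_{M\in\mathcal M}\phi_M(b). \tag{4}$$

*If $M$ attains this minimum, then $\xi(b)=x_M(b)$ and $V(b)\subset M$.*

*Proof.* For $M\in\mathcal M$, define

$$W_M=\{b\mid b_i>\phi_M(b)-f_i(x_M(b))\ \ \forall\, i\in M\}.$$

The right-hand sides depend only on coordinates outside $M$, so $W_M$ is connected. The set $\{b\mid V(b)=M\}$ is a nonempty subset of $W_M$. It is open, because by maximality it equals $\{b\mid V(b)\supset M\}$. It is closed in $W_M$, because the identity $(\xi,\zeta)=(x_M,\phi_M)$ passes to limits. Therefore,

$$(\xi,\zeta)=(x_M,\phi_M)\quad\text{on } W_M. \tag{5}$$

Next we show that $\zeta$ is nondecreasing. Let $c\ge0$ and $g(t)=\zeta(b+tc)$. There are finitely many sets $D$, so any $D$ that serves at $b+t'c$, with $t'$ close to $t$, satisfies $\phi_D(b+tc)=g(t)$. Thus $g(t')\ge g(t)$ for $t'$ slightly larger than $t$. Being continuous, $g$ is nondecreasing.

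Now put $b^t=b+t\sum_{i\in M}e_i$ for $t\ge0$. For large $t$ we have $b^t\in W_M$, so $\zeta(b)\le\zeta(b^t)=\phi_M(b)$. If $M\supset V(b)$, then also $\zeta(b)=\phi_{V(b)}(b)\ge\phi_M(b)$. This proves (4).

Finally, suppose that $\zeta(b)=\phi_M(b)$. Then $\zeta(b^t)$ is constant. If $t<t'$ and the same $D$ serves at both points, $x_D(b^{t'})$ is optimal at $b^t$ too. By uniqueness, $\xi(b^t)=\xi(b^{t'})$. So the continuous curve $\xi(b^t)$ takes finitely many values and is constant. By (5), it equals $x_M(b)$, which gives $V(b)\subset M$. □

**Theorem 2.1.** *Suppose that Assumption A holds. Then all continuous rules are fixed if, and only if, for every $D$ with $\#D\le k-1$ and all distinct $i,j\notin D$, there exists $b$ such that*

$$\phi_{D+i}(b)<\phi_D(b)\quad\text{and}\quad\phi_{D+j}(b)<\phi_D(b). \tag{6}$$

*Proof.* Assume the condition and take a continuous rule. By Lemma 2.1, it suffices to show that $\mathcal M$ has one member.

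Otherwise, choose distinct $M_1,M_2\in\mathcal M$ whose intersection $D$ has the largest possible cardinality. Then $\#D\le k-1$. Take $i\in M_1\setminus D$, $j\in M_2\setminus D$ and $b$ satisfying (6). Increasing the coordinates in $D$ does not affect (6). So, by (3), we may assume that $\phi_M(b)\ge\phi_D(b)$ for all $M\in\mathcal M$ that do not contain $D$.

On the ray $b^t=b+te_i$, $t\ge0$, we have

$$\zeta(b^t)\le\phi_{M_1}(b^t)=\phi_{M_1}(b)<\phi_D(b). \tag{7}$$

Therefore, every set attaining the minimum (4) at $b^t$ contains $D$. If two distinct sets attained it, their intersection would be $D$. Lemma 2.1 would give $V(b^t)\subset D$, hence $\zeta(b^t)\ge\phi_D(b^t)\ge\phi_D(b)$, contradicting (7).

So the minimizing set is unique for each $t$ and, by continuity, independent of $t$. By (3) and (7) it contains $i$. It then shares $D+i$ with $M_1$, and must equal $M_1$. In particular, $M_1$ is the unique minimizing set at $b$. The ray $b+te_j$ gives the same conclusion for $M_2$, a contradiction.

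Conversely, suppose that for some $D,i,j$ no $b$ satisfies (6). Discard whichever of $D+i$ and $D+j$ gives the smaller value. In a tie both values equal $\phi_D(b)$, so both minimizers equal $x_D(b)$. This rule is therefore continuous. Its value is bounded along $b+te_i$ and along $b+te_j$, but not along $b+t(e_i+e_j)$. By (3), it is not fixed. □

## 3 Continuous selections of critical points

In this section $\Omega=\mathbb R^n$ and the $f_i$ are convex and differentiable. A *critical selection* is a continuous map $\xi:\mathbb R^m\to\mathbb R^n$ such that $\xi(b)$ is critical for every $b$.

A critical point $x$ minimizes $\max_{i\notin G(x,b)}(f_i+b_i)$, with value $f(x,b)$, and $\#G(x,b)\le k$. So, under Assumption A, a critical selection defines a continuous rule with $\zeta(b)=f(\xi(b),b)$.

**Theorem 3.1.** *Assume that the $f_i$ are strictly convex and have pairwise distinct minimizers $c_i$. Then no critical selection exists for any $p<m$.*

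*Proof.* Assumption A holds. Given $D,i,j$, set $b_i=-f_i(c_i)$ and $b_j=-f_j(c_j)$. Choose the other $b_l$ so that $f_l+b_l$ is negative at $c_i$ and $c_j$. Then $\phi_{D+i}(b)=\phi_{D+j}(b)=0<\phi_D(b)$.

By Theorem 2.1, a critical selection would be a fixed rule, with some set $D$. Take $i\notin D$, and $b$ such that $f_i(c_i)+b_i=0$ and $f_l(c_i)+b_l<0$ for $l\ne i$. Then $\xi(b)=c_i$ and $\zeta(b)=0$. But $f(c_i,b)<0$ because $p<m$, a contradiction. □

The affine case occupies most of the rest of the paper.

**Assumption B.** We have $\Omega=\mathbb R^n$, $m>n$ and $f_i(x)=\langle a_i,x\rangle$. Any $n$ of the $a_i$ are linearly independent, any $n+1$ are affinely independent, and $f(\cdot,0)$ is bounded below.

A *basis* is a set $B$ of $n+1$ indices with $0\in\operatorname{conv}\{a_i\mid i\in B\}$. Since

$$f(x,b)=\min_{\#S=p}\ \max_{i\in S}\,(f_i(x)+b_i), \tag{8}$$

boundedness means that every set of $p$ indices contains a basis. For $S\subset I$, define the polytope of multipliers

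$$P_S=\Big\{\lambda\ge0\ \Big|\ \sum\lambda_i=1,\ \ \sum\lambda_ia_i=0,\ \ \lambda_i=0\ \ \forall\, i\notin S\Big\}.$$

Each of its points has at least $n+1$ positive coordinates. So, if nonempty, $P_S$ is a simple polytope of dimension $\#S-n-1$, with one vertex $\lambda^B$ for each basis $B\subset S$.

Let $(x^B(b),z^B(b))$ solve $\langle a_i,x\rangle+b_i=z$, $i\in B$. By linear-programming duality,

$$\phi_D(b)=\max\{\langle\lambda,b\rangle\mid\lambda\in P_{I\setminus D}\}, \tag{9}$$

and any optimal vertex $\lambda^B$ forces $x_D(b)=x^B(b)$. The gradients of a basis span $\mathbb R^n$ positively, so level sets are bounded. Thus Assumption B implies Assumption A.

**Theorem 3.2.** *Suppose that Assumption B holds and that, whenever $\#D\le k-1$, any two indices outside $D$ belong to a common basis disjoint from $D$. Then a critical selection exists if, and only if, $k\le n$.*

*For fixed $n\ge4$ and $k$, independent standard Gaussian gradients satisfy these hypotheses with probability tending to one as $m\to\infty$.*

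*Proof.* Given a basis $B$ disjoint from $D$, let $b$ be $0$ on $B$ and $-1$ elsewhere. By (9), $\phi_D(b)=0$ and $\phi_{D+i}(b)<0$ for $i\in B$, whenever $\#D<k$. So (6) holds.

A critical selection is therefore a fixed rule, with some set $D$. For a basis disjoint from this set, the same choice of $b$ gives $\xi(b)=0$ and $\zeta(b)=0$. If $k>n$, however, $f(0,b)=-1$. So $k\le n$.

Conversely, at least $n+1$ functions attain the maximum at $x_\emptyset(b)$. If $k\le n$, this maximum is the order value, and $x_\emptyset$ is a critical selection.

For Gaussian gradients, general position holds almost surely. Disjoint groups of $n+1$ indices are bases independently, each with probability $2^{-n}$. So $k+1$ disjoint bases exist with probability tending to one, which gives boundedness.

Now condition on $a_i,a_j$, with angle $\delta$, and take $n-1$ other gradients. Their projections onto $\{a_i,a_j\}^\perp$ have a positive dependence with probability $2^{2-n}$. The corresponding combination of the gradients has a uniformly distributed direction in the plane of $a_i,a_j$. So the group completes $\{i,j\}$ to a basis with probability $2^{2-n}\delta/(2\pi)$.

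Since $n\ge4$, all pairwise angles exceed $m^{-3/4}$ with probability $1-O(m^{-1/4})$. For a pair with such an angle, consider $\lfloor (m-2)/(n-1)\rfloor$ disjoint groups. By Chernoff's bound, fewer than $k$ of them complete the pair with probability at most $\exp(-cm^{1/4})$, for some $c>0$ and large $m$. A set of $k-1$ indices misses one of $k$ disjoint groups, so a union bound over pairs finishes the proof. □

**Remark.** The signs of the multipliers matter. Let $f_1=(x-1)^2$, $f_2=(x+1)^2$ and $p=1$. The point $x=(b_1-b_2)/4$, with $r=(1/2,1/2)$, gives a KKT point of (2) for every $b$. But the multipliers of the two gradients are $(1\pm x)/2$, so it is not critical when $|x|>1$.

## 4 Motion of the local minimizers

From now on Assumption B holds. For a basis $B$ and $j\notin B$, define

$$s^B_j(b)=\langle a_j,x^B(b)\rangle+b_j-z^B(b),\qquad V^B(b)=\{j\notin B\mid s^B_j(b)>0\}.$$

For fixed $B$ these linear forms are independent, and

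$$\langle\lambda,b\rangle=z^B(b)+\sum_{j\notin B}\lambda_js^B_j(b)\quad\forall\,\lambda\in P_I. \tag{10}$$

The edge $P_{B+j}$ joins $\lambda^B$ to a vertex $\lambda^{B'}$ with $B'=B+j-i$. We say that this *pivot exchanges* $i$ and $j$. By (10), $s^B_j(b)$ is a positive multiple of $\langle\lambda^{B'}-\lambda^B,b\rangle$, hence a negative multiple of $s^{B'}_i(b)$.

We call $b$ *regular* if no $s^B_j(b)$ vanishes. The following lemma is essentially known [4, 6, 13]. We include the sampling argument because its multivariate form is needed later.

**Lemma 4.1.** *Let $b$ be regular and $S\subset I$. Then*

$$\sum_{B\subset S}\ \prod_{i\in B}(1-t_i)\prod_{i\in V^B(b)\cap S}t_i\;=\;1-\sum_D\ \prod_{i\in D}t_i\prod_{i\in S\setminus D}(1-t_i), \tag{11}$$

*where $B$ runs over bases, and $D$ over the subsets of $S$ such that $S\setminus D$ contains no basis. Hence the number $h_s(S)$ of bases $B\subset S$ with $\#(V^B(b)\cap S)=s$ does not depend on the regular $b$.*

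*The local minimizers of (1) are the points $x^B(b)$ with $\#V^B(b)=k$, and there are $N=\binom{n+k}{n}$ of them.*

*Proof.* Delete each $i\in S$ independently with probability $t_i$. Suppose that the surviving set $R$ contains a basis. By (10), it contains exactly one with $V^B(b)\cap R=\emptyset$, namely the maximizer of $\langle\cdot,b\rangle$ on $P_R$. So both sides of (11) are the probability that $R$ contains a basis.

Setting all $t_i=t$ shows that $h_s(S)$ is independent of $b$. For $S=I$ every $D$ in (11) has more than $k$ elements. Thus $\sum_s h_s(I)t^s=(1-t)^{-n-1}+O(t^{k+1})$, and $h_k(I)=N$.

Let $x$ be a local minimizer, with index sets $L,E,G$. By (8), it minimizes $\max_{i\in S}(f_i+b_i)$ whenever $L\subset S\subset L\cup E$ and $\#S=p$. So each such $S\cap E$ contains a basis $B$. Regularity gives $E=B$. No proper subset of $B$ contains a basis, so $\#(L\cup E)=p$ and $\#V^B(b)=k$.

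Conversely, if $\#V^B(b)=k$, then $f(\cdot,b)=\max_{i\in B}(f_i+b_i)$ near $x^B(b)$. This point is a local minimizer, and it determines $B$ as its set $E$. □

For arbitrary $x$ and $b$, define the *multiplicity*

$$\mu(x,b)=h_{k-\#G(x,b)}(E(x,b)).$$

If it is positive, $E(x,b)$ contains a basis, so $x$ is critical. For regular $b$, it equals one at local minimizers and zero elsewhere.

**Theorem 4.1.** *Under Assumption B, $\sum_x\mu(x,b)=N$ for every $b$. The unordered $N$-tuple in which each $x$ appears $\mu(x,b)$ times depends continuously on $b\in\mathbb R^m$.*

*Proof.* Fix $\bar b$. Let $b$ be regular and so close to $\bar b$ that every nonzero $s^B_j(\bar b)$ keeps its sign.

Suppose that $\#V^B(b)=k$, and put $\bar x=x^B(\bar b)$. At $(\bar x,\bar b)$, at most $k$ functions exceed $z^B(\bar b)$, and at least $k+n+1$ reach or exceed it. Hence $z^B(\bar b)=f(\bar x,\bar b)$ and $B\subset E(\bar x,\bar b)$.

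On the other hand, for any $\bar x$ and any basis $B\subset E(\bar x,\bar b)$, we have $x^B(\bar b)=\bar x$ and

$$V^B(b)=G(\bar x,\bar b)\cup\big(V^B(b)\cap E(\bar x,\bar b)\big).$$

So exactly $\mu(\bar x,\bar b)$ of the $N$ bases with $\#V^B(b)=k$ satisfy $x^B(\bar b)=\bar x$. This proves the formula for the sum. The maps $x^B$ are linear, so the tuple at $b$ tends to the tuple at $\bar b$ as $b\to\bar b$ through regular points. These points are dense and $\bar b$ is arbitrary, so continuity follows. □

**Remark.** The spurious points of (2) are needed for this continuity. Take $p=3$ and the functions

$$x,\qquad 2x+t,\qquad -x,\qquad -2x-6.$$

For small $t\ne0$, the local minimizers are $-2$ and $\max\{0,-t/3\}$. For $t=0$ the order-value function equals $x$ near the origin, so the second one has disappeared. It persists as the local minimizer of (2) with $x=z=0$ and $r=(1,0,1,1)$.

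## 5 Monodromy of the local minimizers

Let $X$ be the set of $b$ such that, for each basis $B$, at most one $s^B_j(b)$ vanishes. Its complement is the union of the codimension-two subspaces

$$Z_S=\{b\mid\langle\cdot,b\rangle\text{ is constant on }P_S\},\qquad \#S=n+3,\quad P_S\ne\emptyset.$$

So $X$ meets every nonempty open convex set in a connected set.

If $b\in X$ and $\mu(x,b)>0$, then $P_{E(x,b)}$ is a point or a segment, and $\mu(x,b)=1$. By Theorem 4.1,

$$Y=\{(b,x)\mid b\in X,\ \mu(x,b)>0\}$$

is an $N$-sheeted covering of $X$. Closed paths in $X$ based at a regular point permute its local minimizers. These permutations form the *monodromy group* $\Gamma$, which is independent of the base point up to relabeling. We first find generators.

Call $\bar b\in Z_S$ *generic* if $s^B_j(\bar b)=0$ only when $B+j\subset S$. By affine independence, $s^B_j$ involves every coordinate in $B+j$. Since $Z_S$ does not restrict coordinates outside $S$, the nongeneric points lie in finitely many proper subspaces of $Z_S$.

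Write $S=B+j+j'$ with $B$ a basis. An *elementary loop* is a circle

$$b(\theta)=\bar b+\rho(\cos\theta\,e_j+\sin\theta\,e_{j'}),$$

where $\bar b\in Z_S$ is generic and $\rho>0$ is small.

**Lemma 5.1.** *Let the polygon $P_S$ have $v$ vertices. An elementary loop acts trivially unless $\#V^B(\bar b)=k-1$. In that case it acts as the square of a $(v-2)$-cycle on the local minimizers whose bases lie in $S$, and it fixes the others.*

*Consequently, $\Gamma$ is generated by even permutations that move at most $n+1$ points.*

*Proof.* By genericity, a point of positive multiplicity at $\bar b$ has $\#E=n+1$ or $E=S$. A sheet that tends to a point of multiplicity one is fixed by the loop. Since $(h_0,h_1,h_2)(S)=(1,v-2,1)$, only the case $\#V^B(\bar b)=k-1$ remains.

In this case the local minimizers with bases in $S$ correspond to the vertices of $P_S$ where $\langle\cdot,b(\theta)\rangle$ is neither largest nor smallest. Put a marker on each of these vertices.

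The numbers $\lambda_j,\lambda_{j'}$ are affine coordinates on $P_S$. So the maximizing and minimizing vertices each travel once around the polygon, in the same direction. When either advances along an edge, the points $x^B$ of the two ends coincide, and the marker at the new extreme vertex steps back to the old one.

The markers thus keep their cyclic order and take $2v$ backward steps in total. Shifting every marker by $c$ places in that order, counting full turns, takes $cv$ steps. Hence $c=2$.

Any closed path in $X$ bounds a disc in $\mathbb R^m$. After a perturbation, the disc meets the subspaces $Z_S$ transversally in finitely many generic points. So elementary loops, joined to the base point by paths, generate $\Gamma$. Finally, $v\le\#S=n+3$. □

Join two indices when some pivot exchanges them, and let $I_1,\dots,I_q$ be the connected components of this graph. The edge graph of $P_I$ is connected, so all bases have the same number $\nu_c$ of elements in $I_c$. Every index belongs to some basis, so $\nu_c\ge1$.

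For regular $b$, the *type* of a local minimizer $x$ is $(k_1,\dots,k_q)$, where $k_c=\#(G(x,b)\cap I_c)$.

We need a theorem of Joswig [9]. A pivot from $B$ to $B'=B+j-i$ defines a bijection $I\setminus B\to I\setminus B'$ that sends $j$ to $i$ and fixes the other indices. Closed edge paths at $\lambda^B$ then give a permutation group $\Pi$ on $I\setminus B$, that is, on the facets through $\lambda^B$. Joswig proved that, for every simple polytope, this *group of projectivities* is generated by transpositions. It is therefore the product of the symmetric groups on its orbits.

The gluing in the next proof is a version, for $k$-subsets, of the partial unfolding in [8]. The covering map considered here is a different one.

**Theorem 5.1.** *Suppose that Assumption B holds and $b$ is regular. Two local minimizers lie in the same orbit of $\Gamma$ if, and only if, they have the same type. Each nonnegative integer vector $(k_1,\dots,k_q)$ with sum $k$ is the type of an orbit of size*

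$$\prod_{c=1}^q\binom{\nu_c-1+k_c}{k_c}. \tag{12}$$

*In particular, $\Gamma$ is transitive exactly when $q=1$.*

*Proof.* Let $B$ be a basis and $V\subset I\setminus B$ with $\#V=k$. The *cell* $(B,V)$ consists of the points $(b,x^B(b))\in Y$ such that $s^B_j(b)$ is positive for $j\in V$ and negative for $j\notin B\cup V$. It is nonempty, open and connected.

A point of $Y$ outside all cells has $E=B+j=B'+i$ for some pivot. The forms $s^B_j$ and $s^{B'}_i$ have opposite signs. So a small neighborhood of this point meets exactly two cells, $(B,V)$ and $(B',V')$, where

$$V'=V\ \text{ if } j\notin V,\qquad V'=V-j+i\ \text{ if } j\in V. \tag{13}$$

Every cell and every pivot from its basis occur in this way, because the forms $s^B_j$ are independent and the complement of $X$ has codimension two. Thus two cells lie in the same component of $Y$ exactly when moves (13) connect them. These moves preserve the type.

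For the converse, fix $B$ and color $I\setminus B$ by the orbits of $\Pi$. Transport along edge paths colors $I\setminus B'$ for every basis $B'$, independently of the path.

The bases avoiding an index $j$ are the vertices of $P_{I-j}$. This polytope is nonempty because $k\ge1$, and its pivots do not involve $j$. So the color of $j$ is independent of the basis. Exchanged indices have equal colors, and hence each $I_c\setminus B$ lies in one orbit of $\Pi$.

Given two cells of the same type, move both to the basis $B$. Their sets $V$ then have equally many elements in each orbit of $\Pi$. By Joswig's theorem, a closed edge path carries one set to the other.

Finally, take $S=I$ in (11) and set $t_i=\tau_c$ for $i\in I_c$. Up to terms of degree greater than $k$,

$$\sum_B\prod_c\tau_c^{\#(V^B(b)\cap I_c)}=\prod_c(1-\tau_c)^{-\nu_c}.$$

Comparing coefficients gives (12). □

**Corollary 5.1.** *Under Assumption B, there is a continuous map $\xi:\mathbb R^m\to\mathbb R^n$ such that $\xi(b)$ is a local minimizer for every regular $b$ if, and only if, some $\nu_c$ equals one.*

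*Proof.* By Theorem 4.1, such a map restricts to a section of $Y$. Conversely, a section has a limit at each $\bar b$. Indeed, its nearby values are close to the finite tuple at $\bar b$, and $X$ meets every ball in a connected set. So it extends continuously to $\mathbb R^m$. Sections correspond to orbits of size one, and by (12) these exist exactly when some $\nu_c=1$. □

We can now identify the group when the gradients point in enough directions. The required density depends on neither $m$ nor $p$.

**Theorem 5.2.** *For each $n\ge2$ there exists $\varepsilon(n)>0$ with the following property. Suppose that Assumption B holds and that every unit vector is within distance $\varepsilon(n)$ of some $a_i/\|a_i\|$. Then $\Gamma$ is the alternating group on the $N$ local minimizers.*

*Proof.* We proceed in four steps.

**(a) Construction of pentagons.** Let $g_1,\dots,g_{n+1}$ be the vertices of a regular simplex centered at the origin. For $l=2,\dots,n$, add the vectors $3g_{l-1}+2g_l$ and $2g_l+3g_{l+1}$. Altogether there are $3n-1$ distinct directions.

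Fix $l$, and consider a linear dependence among the $g_i$ and these two vectors. If the latter have coefficients $\alpha,\beta$, then $g_{l-1},g_l,g_{l+1}$ have coefficients

$$\tau-3\alpha,\qquad\tau-2\alpha-2\beta,\qquad\tau-3\beta,$$

and the other $g_i$ have coefficient $\tau$. The nonnegative dependences form a cone over the pentagon in the plane $\tau=1$ with vertices

$$(0,0),\quad(\tfrac13,0),\quad(\tfrac13,\tfrac16),\quad(\tfrac16,\tfrac13),\quad(0,\tfrac13).$$

Exactly two coefficients vanish at each vertex. So this structure survives small perturbations and positive rescalings of the vectors.

For small $\varepsilon(n)$ we thus obtain, after renumbering, a basis $B_0=\{1,\dots,n+1\}$ and sets $S_l=B_0+j_l+j'_l$. Each $P_{S_l}$ is a pentagon whose sides are $\lambda_i=0$ for $i\in\{l-1,l,l+1,j_l,j'_l\}$. Its other coordinates in $S_l$ are positive everywhere. We also take $\varepsilon(n)$ small enough to force $m\ge6n$.

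**(b) Transitivity.** The pivot along a side of a polygon exchanges the indices of the two neighboring sides. Since five is odd, the five side indices of $P_{S_l}$ lie in one class $I_c$. Hence all of $B_0$ lies in one class. Every other index is exchanged with an element of $B_0$. So $q=1$, and $\Gamma$ is transitive by Theorem 5.1.

**(c) Overlapping 3-cycles.** Take a hyperplane through the origin that contains no $a_i$. By boundedness, each side contains more than $k$ gradients. So $p>m/2\ge3n$, and we can choose a set $D$ of $k-1$ indices disjoint from all the $S_l$.

Let $U$ be the nonempty open convex set defined by

$$s^{B_0}_j(b)<0\quad\forall\, j\notin B_0\cup D,$$
$$s^B_i(b)>0\quad\forall\, i\in D\text{ and all bases } B\text{ disjoint from } D.$$

For regular $b\in U$, the optimal basis in (9) for $D$ is $B_0$. For $i\in B_0$, the optimal basis $B$ for $D+i$ differs from $B_0$, and therefore $V^B(b)=D+i$. So the maps $x_{D+i}$, $i\in B_0$, define $n+1$ distinct sheets over the connected set $U\cap X$. Label them by $i$, and place the base point in $U$.

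Choose a generic $\bar b\in Z_{S_l}$ satisfying all the inequalities of $U$ except those for $j_l,j'_l$. Then $V^{B_0}(\bar b)=D$, and an elementary loop around $\bar b$ passes through $U$. By Lemma 5.1, it acts as a 3-cycle.

At a regular point of this loop in $U$, each moved minimizer has a basis $B\subset S_l$ with $V^B=D+i$, for some $i\in S_l\setminus B$. So $B$ is optimal for $D+i$. If $i\notin B_0$, this would give $B=B_0$, which is impossible since $V^{B_0}=D$. Also, $\lambda_i$ vanishes at a vertex of $P_{S_l}$. Hence $i\in\{l-1,l,l+1\}$.

Therefore, $\Gamma$ contains a 3-cycle on the sheets $l-1,l,l+1$ for each $l=2,\dots,n$.

**(d) Conclusion.** Let $H$ be the normal subgroup generated by all 3-cycles of $\Gamma$. By (b), $\Gamma$ permutes the orbits of $H$ transitively. By (c), they all have at least $n+1$ elements.

A permutation that carries one such orbit to another moves at least $2(n+1)$ points. By Lemma 5.1, no generator of $\Gamma$ does so. Thus $H$ is transitive.

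A transitive group generated by 3-cycles is the alternating group. Indeed, adjoining a 3-cycle that meets a set $T$, $\#T\ge3$, to the alternating group of $T$ gives the alternating group of the union. Since $\Gamma$ contains only even permutations, the proof is complete. □

**Remark.** For fixed $n\ge2$, independent standard Gaussian gradients satisfy the density and general-position conditions with probability tending to one as $m\to\infty$. Theorem 5.2 then holds simultaneously for all $p<m$ for which the problem is bounded below.

A small example of nontrivial monodromy has $n=2$, $m=5$, $p=4$ and

$$a_i=\Big(\cos\frac{2\pi i}5,\ \sin\frac{2\pi i}5\Big),\qquad b_i(\theta)=\cos\Big(\frac{4\pi i}5-\theta\Big).$$

Here $P_I$ is a pentagon and $b(\theta)$ circles $Z_I$ once. When $\theta$ increases by $2\pi$, the problem returns to itself and its three local minimizers are permuted cyclically.

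## 6 Final remarks

Suppose that a varying OVO problem is solved by continuously updating the previous solution. Under the hypotheses of Theorem 5.2, the answer depends on the history of the data. A closed path can lead from any local minimizer to a global one, and the reversed path leads back. Theorems 3.1 and 3.2 give cases in which even accepting spurious critical points does not allow a continuous answer that depends on the current data alone.

Transitivity also suggests searching for better minimizers by following closed paths, as is done for polynomial systems [5]. Each change of basis is one simplex pivot. We have not proved a bound on the number of pivots such a search needs.

Two questions remain open. Theorem 5.1 gives the orbits of $\Gamma$ for all gradients satisfying Assumption B, but the density condition of Theorem 5.2 is only sufficient, and we have not classified the groups that occur without it. Also, regression with absolute residuals confines $b$ to a subspace and has opposite pairs of gradients, so it requires a separate analysis.

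## References

[1] R. Andreani, C. Dunder and J. M. Martínez. Nonlinear-programming reformulation of the order-value optimization problem. *Mathematical Methods of Operations Research* (61) (2005) 365-384.

[2] A. Andrzejak, B. Aronov, S. Har-Peled, R. Seidel and E. Welzl. Results on $k$-sets and $j$-facets via continuous motion. *Proceedings of the 14th Symposium on Computational Geometry* (1998) 192-199.

[3] M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications* (148) (2011) 257-280.

[4] K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete and Computational Geometry* (10) (1993) 427-433.

[5] T. Duff, C. Hill, A. Jensen, K. Lee, A. Leykin and J. Sommars. Solving polynomial systems via homotopy continuation and monodromy. *IMA Journal of Numerical Analysis* (39) (2019) 1421-1446.

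[6] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete and Computational Geometry* (25) (2001) 569-590.

[7] T. P. Hettmansperger and S. J. Sheather. A cautionary note on the method of least median squares. *The American Statistician* (46) (1992) 79-83.

[8] I. Izmestiev and M. Joswig. Branched coverings, triangulations, and 3-manifolds. *Advances in Geometry* (3) (2003) 191-225.

[9] M. Joswig. Projectivities in simplicial complexes and colorings of simple polytopes. *Mathematische Zeitschrift* (240) (2002) 243-259. See Theorem 3.2 and Corollary 4.1 of arXiv:math/0102186.

[10] N. Krivulin. *An analysis of the least median of squares regression problem.* arXiv:1210.4963.

[11] K. Mulmuley. Dehn-Sommerville relations, upper bound theorem, and levels in arrangements. *Proceedings of the 9th Symposium on Computational Geometry* (1993) 240-246.

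[12] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* (43) (2002) 297-302.

[13] E. Welzl. Entering and leaving $j$-facets. *Discrete and Computational Geometry* (25) (2001) 351-364.
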